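# A Short Proof for the Ishii–Nishida–Nanbu Algorithm in Chance Constraint Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ishii, Nishida and Nanbu gave a finite algorithm for a Gaussian chance constraint problem in which the probability level is a decision variable. We give a short, self-contained proof that the algorithm terminates and finds an optimal solution whenever one exists. One monotone function replaces the case analysis and the uniqueness arguments of the original proof. We assume a positive definite covariance matrix and a finite minimum mean cost. The algorithm needs the origin to be infeasible, and the other case is reduced to this one by adding one linear constraint.

## 1. Introduction

Chance constraints go back to Charnes and Cooper [3]. Kataoka [7] minimized a fixed quantile of a normally distributed cost, and Geoffrion [5] treated that criterion by bi-criterion parametric programming. Ishii, Nishida and Nanbu [6] allowed the probability level to vary. Their main result [6, Theorem 5] is that a certain scan over the levels is finite and finds an optimal solution.

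Their proof, the only one we know, fixes a level $q$ and studies the zero of a function $K^q$. It uses the uniqueness and continuity of the optimal solution at level $q$, the roots of a quadratic equation, the exclusion of a singular case, and a table of nine cases describing the levels served by one basis.

We use instead a single function $\rho$, independent of $q$, which assigns to each solution of a parametric quadratic program a level at which it is optimal. The levels served by one basis are then the continuous image of an interval, and none of the above ingredients is needed. This also closes a gap, because the uniqueness asserted in [6] can fail (Section 7).

The algorithms, the exchange inequality in Property (ii) and the fixed point idea of Section 5 come from [6]. The link between the two programs in Property (i) is also known, and appears in [1, 6] and, for the scaled lasso, in [9]. Atamtürk and Gómez [1] use it for bisection at a fixed level. Property (iii) is a form of a monotonicity lemma for projections [2, 4]. Our contribution is the shorter route from these facts to the theorem, and all of them are proved below.

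Section 2 states the problem and Section 3 introduces $\rho$. Section 4 treats a fixed level, and Section 5 locates the optimal level. The main theorem is proved in Section 6. Examples and concluding remarks follow in Sections 7 and 8.

## 2. Problem Formulation

Let $S=\{x\mid Ax\ge b,\ x\ge 0\}$, let $\lambda>0$, and let $c$ be normal with mean $\bar c$ and positive definite covariance matrix $V$. As in [6], assume that $\bar c'x$ attains its minimum over $S$, say at $x^0$. Write $\|x\|=\sqrt{x'Vx}$, and let $F$ be the standard normal distribution function.

The model minimizes $f-\lambda\alpha$ subject to $\mathrm{Prob}\{c'x\le f\}\ge\alpha>1/2$ and $x\in S$. The theorem concerns its deterministic form, in which $\alpha=F(q)$:

$$\mathrm P':\qquad \text{minimize}\quad g(x,q)=\bar c'x+q\|x\|-\lambda F(q)\quad\text{over } x\in S,\ q>0 .$$

Put $R_{\min}=\min_{x\in S}\|x\|$ and $R_{\max}=\|x^0\|$. We assume $0\notin S$, that is, $R_{\min}>0$. Otherwise the starting level of the algorithm in [6] is not finite. Appendix 2 covers the case $0\in S$.

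For $q\ge0$, let $\mathrm P^q$ be the problem of minimizing $g(\cdot,q)$ over $S$, and let $G(q)$ be its value. A point with $\|x\|>R_{\max}$ is never better than $x^0$, so the minimum can be taken over a fixed compact set. Hence it is attained and $G$ is continuous. Also $G(q)\ge \bar c'x^0+qR_{\min}-\lambda\to\infty$ as $q\to\infty$. Thus $G$ has a smallest minimizer on every nonempty closed subinterval of $[0,\infty)$.

## 3. Subproblems $\mathrm P^q$ and the Function $\rho$

For $s>0$, let $x_s$ be the unique minimizer of $s\,\bar c'x+\frac12\|x\|^2$ over $S$. This is the auxiliary problem $\mathrm P^q_R$ of [6], with $s=R/q$. Comparison with $x^0$ gives

$$R_{\min}\le\|x_s\|\le R_{\max}. \tag{3.1}$$

We need one standard fact of parametric quadratic programming [10], proved in Appendix 1. There are finitely many *bases* $B$, say $N$, with closed intervals $[L_B,U_B]$ covering $(0,\infty)$, such that

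$$x_s=s\,r_B+t_B\qquad (s>0,\ \ L_B\le s\le U_B). \tag{3.2}$$

Here $L_B\ge0$ and $0<U_B\le\infty$. The intervals may overlap or be single points. Define

$$\rho(s)=\frac{\|x_s\|}{s},\qquad \rho(0)=\infty,\qquad \rho(\infty)=0 .$$

By (3.1) and (3.2), $\rho$ is a continuous map of each $[L_B,U_B]$ into $[0,\infty]$.

**Property (i).** For $0<s<\infty$, $x_s$ solves $\mathrm P^{\rho(s)}$.

**Property (ii).** If $x$ solves $\mathrm P^p$, $y$ solves $\mathrm P^q$ and $p<q$, then $\|x\|\ge\|y\|$.

**Property (iii).** $\rho$ is nonincreasing.

*Proof.* (i) For $y\in S$, the first order condition for $x_s$ and the Cauchy–Schwarz inequality give

$$0\le \bar c'(y-x_s)+\frac{x_s'V(y-x_s)}{s}\le \bar c'(y-x_s)+\rho(s)\bigl(\|y\|-\|x_s\|\bigr).$$

(ii) Adding $g(x,p)\le g(y,p)$ and $g(y,q)\le g(x,q)$ gives $(q-p)(\|x\|-\|y\|)\ge0$.

(iii) Suppose $0<s<t<\infty$ and $\rho(s)<\rho(t)$. Then $\|x_s\|=s\rho(s)<t\rho(t)=\|x_t\|$, contrary to (i) and (ii). □

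Let $I(B)$ be the set of finite positive values of $\rho$ on $[L_B,U_B]$. By monotonicity and the intermediate value theorem,

$$I(B)=[\rho(U_B),\rho(L_B)]\cap(0,\infty). \tag{3.3}$$

For $q\in I(B)$, choose any $s\in[L_B,U_B]$ with $\rho(s)=q$ and put $x_B(q)=x_s$. This point solves $\mathrm P^q$ by Property (i).

The closure $\overline{I(B)}$ contains $0$ only if $U_B=\infty$. In that case (3.1) forces $r_B=0$, so $x_B(q)=t_B$ on $I(B)$, and we put $x_B(0)=t_B$. By continuity, $G(q)=g(x_B(q),q)$ on all of $\overline{I(B)}$.

**Remark.** The function used in [6] is $K^q(R)=\|x_{R/q}\|-R$, so $K^q(qs)=s(\rho(s)-q)$. Its sign tests are therefore comparisons of $\rho$ with $q$, and our $I(B)$ is the set so named in [6]. Formula (3.3) replaces Table 1 of that paper.

## 4. Algorithm 1 for a Fixed Level

Fix $q>0$ and $M\ge R_{\max}$. In the variable $s=R/q$, Algorithm 1 of [6] reads as follows.

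**[Algorithm 1]**

*Step 0:* Set $\ell\leftarrow0$ and $u\leftarrow M/q$, and choose any $s>0$.

*Step 1:* Find a basis $B$ with $s\in[L_B,U_B]$.

*Step 2:* If $\rho(L_B)<q$, set $u\leftarrow L_B$. If $\rho(U_B)>q$, set $\ell\leftarrow U_B$. In either case set $s\leftarrow(\ell+u)/2$ and return to Step 1.

*Step 3:* Output $B$ and $x_B(q)$.

**Theorem 1.** Algorithm 1 stops after at most $N$ executions of Step 1, with $q\in I(B)$.

*Proof.* **(Finiteness)** The relation $\rho(\ell)>q\ge\rho(u)$ holds initially by (3.1), and Step 2 preserves it. Hence $\ell<u$ throughout. Every trial point after the first lies in $(\ell,u)$, so after the first update this interval only shrinks. An update made with $B$ leaves $(\ell,u)$ disjoint from $[L_B,U_B]$. Thus no basis is found twice.

**(Validity)** Step 3 is reached only when $\rho(U_B)\le q\le\rho(L_B)$. Now apply (3.3). □

## 5. Properties of an Optimal Level

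For $x\in S$, the derivative $\partial g/\partial q=\|x\|-\lambda e^{-q^2/2}/\sqrt{2\pi}$ is strictly increasing on $q\ge0$. So $g(x,\cdot)$ is strictly convex on $[0,\infty)$, and its minimizer there is

$$\tau(x)=\sqrt{\max\Bigl\{0,\ \log\frac{\lambda^2}{2\pi\|x\|^2}\Bigr\}} .$$

This is a nonincreasing function of $\|x\|$. Let $q_u$ be its value at $\|x\|=R_{\min}$.

**Property (iv).** If $(x^*,q^*)$ solves $\mathrm P'$, then $q^*=\tau(x^*)\le q_u$. Moreover, $q^*\le\tau(y)$ whenever $y$ solves $\mathrm P^q$ for some $q>q^*$.

*Proof.* The level $q^*$ minimizes $g(x^*,\cdot)$, so $q^*=\tau(x^*)\le q_u$. The point $x^*$ solves $\mathrm P^{q^*}$, so Property (ii) gives $\|x^*\|\ge\|y\|$. Hence $\tau(x^*)\le\tau(y)$. □

## 6. Algorithm 2 for $\mathrm P'$

Write $T(q)=\tau(x_B(q))$, where $B$ is the current basis. The algorithm of [6] uses a sufficiently small $\varepsilon>0$. It is enough that $\varepsilon$ be smaller than every positive difference between the finite numbers among $0,\rho(L_B),\rho(U_B)$, taken over all bases. Then every positive left endpoint $a$ of an interval (3.3) satisfies

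$$a-\varepsilon>0,\qquad\text{and}\qquad a-\varepsilon\in I(B')\ \Longrightarrow\ a\in I(B') \tag{6.1}$$

for all bases $B'$, because no endpoint lies in $[a-\varepsilon,a)$.

**[Algorithm 2]**

*Step 0:* Set $q_c\leftarrow q_u$ and $v^*\leftarrow\infty$.

*Step 1:* If $q_c=0$, stop. Otherwise apply Algorithm 1 at level $q_c$ to obtain $B$, and set $q_M\leftarrow\inf I(B)$.

*Step 2:* Let $q_m$ be the smallest minimizer of $G$ on $\overline{I(B)}$. If $T(q_m)=q_m$ and $G(q_m)<v^*$, record $(\tilde x,\tilde q)\leftarrow(x_B(q_m),q_m)$ and $v^*\leftarrow G(q_m)$.

*Step 3:* If $q_M=0$, stop. Otherwise set $q_c\leftarrow T(q_M)$ if $T(q_M)<q_M$, and $q_c\leftarrow q_M-\varepsilon$ if not. Return to Step 1.

**Remark.** This is Algorithm 2 of [6] without its record $S_N$ of scanned levels. By induction and (6.1), the set $S_N\cup I(B)$ tested there equals $\{q>0\mid q\ge q_M\}$, so its stopping test is $q_M=0$. We also stop at $q_c=0$, where all positive levels have been scanned and Algorithm 1 is undefined. Following the worked example of [6], we take the square root in $T$ and $q_u$, and we solve a new subproblem after an $\varepsilon$-step. As in [6], the individual steps are taken to be exact. Appendix 3 makes Step 2 explicit.

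**Theorem 2** ([6, Theorem 5]). Under the assumptions of Section 2, Algorithm 2 stops after at most $N$ calls of Algorithm 1. If $\mathrm P'$ has an optimal solution, then the final pair $(\tilde x,\tilde q)$ is one, and $v^*$ is the optimal value.

*Proof.* **(Finiteness)** Each pass has $q_M\le q_c$ by Theorem 1, and the next $q_c$ is below $q_M$. So $q_M$ strictly decreases and no basis occurs twice.

**(Validity)** Let $(x^*,q^*)$ be optimal, with value $v$. By continuity, $G\ge v$ on all of $[0,\infty)$.

We first show that the scan cannot pass over $q^*$. By Property (iv), $q_u\ge q^*>0$, so the first interval $I(B)$ contains a number $\ge q^*$. Suppose that the current interval contains such a number but does not contain $q^*$. Then $q_M>q^*$, and Property (iv) gives $T(q_M)\ge q^*$. Hence the algorithm continues, and the next interval contains $T(q_M)$ or, by (6.1), $q_M$. Both numbers are $\ge q^*$. Since the run is finite, some pass has $q^*\in I(B)$.

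In that pass $G(q_m)=v$. Also $q_m>0$: if $0\in\overline{I(B)}$, then $G=g(t_B,\cdot)$ is strictly convex there, so $q_m=q^*$. Thus $(x_B(q_m),q_m)$ solves $\mathrm P'$, and $T(q_m)=q_m$ by Property (iv).

Step 2 records this pair unless it already holds one of value $v$. Such an earlier pair is also optimal, since earlier passes have $q_m\ge q_M>0$. As $G\ge v$, no later pass changes the record. □

The existence of an optimal solution is also presupposed in the proof in [6], and it can fail (Section 7). The output itself decides the question.

**Corollary.** Under the same assumptions, $\mathrm P'$ has an optimal solution if and only if Algorithm 2 ends with a recorded pair satisfying $\tilde q>0$ and $v^*\le G(0)=\bar c'x^0-\lambda/2$.

*Proof.* Necessity follows from Theorem 2 and the continuity of $G$. If $\mathrm P'$ has no optimal solution, the minimum of $G$ on $[0,\infty)$ is attained only at $0$. Then $\tilde q>0$ implies $v^*=G(\tilde q)>G(0)$. □

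## 7. Examples

In the example of [6], $\bar c=(3,1)'$, $V$ is the identity, and $S=\{x\ge0\mid x_1+x_2\ge8/3,\ 3x_1+2x_2\ge6\}$. Evaluating $\rho$ at the three breakpoints gives all four intervals found there.

| $[L_B,U_B]$ | $x_s'$ | $I(B)$ |
|---|---|---|
| $[0,\,2/3]$ | $(4/3-s,\ 4/3+s)$ | $[\sqrt{10},\,\infty)$ |
| $[2/3,\,14/9]$ | $(2/3,\ 2)$ | $[3\sqrt{10}/7,\,\sqrt{10}]$ |
| $[14/9,\,3]$ | $\bigl((18-6s)/13,\ (12+9s)/13\bigr)$ | $[1,\,3\sqrt{10}/7]$ |
| $[3,\,\infty)$ | $(0,\ 3)$ | $(0,\,1]$ |

Next take one variable, with $S=[1,2]$, $\bar c=-1$ and $V=1$. Then $x_s=s$ and $\rho(s)=1$ for $1\le s\le2$, and every point of $S$ solves $\mathrm P^1$. So the uniqueness claims in Property (i) and Theorem 1 of [6] fail, and the case $q^2=r_B'Vr_B$ excluded in its Appendix 3 does occur. Theorem 2 covers this instance without change. If moreover $\lambda\le\sqrt{2\pi}$, then $\partial g/\partial q>0$ for all $x\in S$ and $q>0$, so $\mathrm P'$ has no optimal solution.

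## 8. Conclusion

Both algorithms are finite because neither meets a basis twice. Their validity rests on the Cauchy–Schwarz inequality and one exchange inequality, which make $\rho$ monotone and prevent the scan from skipping an optimal level. No uniqueness or nondegeneracy is required. The number $N$ of bases is not bounded polynomially here, so no claim of polynomial running time is made.

## Appendix 1. Derivation of (3.2)

Write $S=\{x\mid Dx\ge d\}$. By the Kuhn–Tucker theorem, $x=x_s$ if and only if, for some set $J$ of rows and some vector $w$,

$$Vx+s\bar c=D_J'w,\qquad D_Jx=d_J,\qquad w\ge0,\qquad Dx\ge d .$$

By Carathéodory's theorem for cones, the rows in $J$ may be taken linearly independent. For such a $J$, the two equations have a unique solution $(x,w)$ for every $s$, because $V$ is positive definite. This solution is affine in $s$, so the two inequalities hold on a closed interval of values $s\ge0$.

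There are finitely many such sets $J$. Those whose interval contains a positive number give the required bases. The proofs above apply to any finite family satisfying (3.2), whichever member is returned in Step 1 of Algorithm 1. □

## Appendix 2. The Case $0\in S$

Put

$$\gamma=\sqrt{\bar c'V^{-1}\bar c},\qquad \eta=\lambda(1-F(\gamma))>0,\qquad S_1=\{x\in S\mid \bar c'x\le-\eta\}.$$

Suppose that $x\in S$, $q>0$ and $g(x,q)\le-\lambda$. Then

$$\bar c'x+q\|x\|\le-\lambda(1-F(q))<0 .$$

Hence $q\|x\|<-\bar c'x\le\gamma\|x\|$, so $q<\gamma$. The displayed inequality now gives $x\in S_1$.

Since $g(0,q)\to-\lambda$ as $q\to\infty$, the infimum of $\mathrm P'$ is at most $-\lambda$. Therefore $\mathrm P'$ has an optimal solution exactly when its restriction to $S_1$ has one of value at most $-\lambda$, and the two problems then have the same optimal solutions. If $S_1$ is nonempty, it contains $x^0$ and excludes the origin, so Theorem 2 and its Corollary apply to it. □

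## Appendix 3. Explicit Form of Step 2 of Algorithm 2

This appendix is not used in the proofs. If $L_B=U_B$ or $t_B=0$, then $I(B)$ is a single point, so assume that neither holds.

For $L_B<s<U_B$, the point $x_s$ can be moved in both directions $\pm r_B$ within $S$. Hence $(s\bar c+Vx_s)'r_B=0$. Comparing coefficients of $s$ gives $t_B'Vr_B=0$ and $\bar c'r_B=-\|r_B\|^2$, the familiar relations behind the mean–variance hyperbola [8]. Thus $\rho(s)^2=\|r_B\|^2+\|t_B\|^2/s^2$, and on $I(B)$

$$x_B(q)=t_B+\frac{\|t_B\|\,r_B}{\sqrt{q^2-\|r_B\|^2}},\qquad G(q)=\bar c't_B+\|t_B\|\sqrt{q^2-\|r_B\|^2}-\lambda F(q).$$

With $z=q^2$, the derivative of $G$ has the sign of

$$h(z)=z+\log\frac{z}{z-\|r_B\|^2}-\log\frac{\lambda^2}{2\pi\|t_B\|^2}.$$

This function is strictly convex if $r_B\ne0$ and strictly increasing if $r_B=0$. So it has at most two zeros, and only the largest can give a local minimum of $G$. Consequently $q_m$ is either an endpoint of $\overline{I(B)}$ or the square root of that zero.
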